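# ON THE LIMITS OF RELAXATION FOR FULL JACOBIAN DECOMPOSITION OF THE AUGMENTED LAGRANGIAN METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** For separable convex programs with linear equality constraints, He, Hou, and Yuan showed that the augmented Lagrangian method (ALM) with full Jacobian decomposition into $m$ blocks converges once it is followed by a relaxation step of size less than $2(1-\sqrt{m/(m+1)})$. We study how far this remedy reaches. For equality constrained problems with a saddle point and full column rank blocks, we show that the exact range of constant step sizes is $(0,2(1-\sqrt{(m-1)/m}))$. Our main result is that no range survives when the same decomposition is applied to the classical ALM for linear inequality constraints. Given $m\ge2$, a penalty parameter, and an upper bound on the step sizes, we construct a convex quadratic program and a starting point for which every positive step size sequence obeying that bound fails. The distance to the solution set grows exponentially in the sum of the step sizes. The construction also accommodates any prescribed proximal weight and dual step factor. For three scalar blocks and step sizes in the range of He, Hou, and Yuan, one system of two equations and one inequality causes failure for every penalty parameter, on an open set of starting points. The same technique shows that the two-block alternating direction method of multipliers can diverge when applied directly to this augmented Lagrangian.

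**Key words.** convex programming, augmented Lagrangian method, Jacobian decomposition, inequality constraints, step size, divergence

**AMS subject classifications.** 90C25, 90C06, 65K05

## 1. Introduction.

We consider the separable convex minimization model

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ \ \sum_{i=1}^mC_ix_i\le d,\ \ x_i\in\mathcal X_i\Big\},\tag{1.1}$$

where $m\ge2$, the $\theta_i:\Re^{n_i}\to\Re$ are convex, and the $\mathcal X_i$ are nonempty closed convex sets. Write $\theta(x)=\sum_i\theta_i(x_i)$, $A=(A_1,\dots,A_m)$, and $C=(C_1,\dots,C_m)$. The classical augmented Lagrangian of (1.1), with penalty parameter $\beta>0$, is

$$L_\beta(x,\lambda,\mu)=\theta(x)-\lambda^T(Ax-b)+\frac\beta2\|Ax-b\|^2+\frac1{2\beta}\Big(\|[\mu+\beta(Cx-d)]_+\|^2-\|\mu\|^2\Big).\tag{1.2}$$

The ALM alternates a minimization of (1.2) with an update of the multipliers. Its convergence theory treats equations and inequalities alike; see [9].

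Full Jacobian decomposition replaces the joint minimization by $m$ subproblems that can be solved in parallel. From $w^k=(x^k,\lambda^k,\mu^k)$ it computes

$$\begin{cases}\tilde x_i^k=\arg\min\limits_{x_i\in\mathcal X_i}\Big\{L_\beta(x_1^k,\dots,x_i,\dots,x_m^k,\lambda^k,\mu^k)+\frac{\tau\beta}2\|x_i-x_i^k\|^2\Big\},\quad i=1,\dots,m,\\ \tilde\lambda^k=\lambda^k-\gamma\beta(A\tilde x^k-b),\\ \tilde\mu^k=[\mu^k+\gamma\beta(C\tilde x^k-d)]_+,\end{cases}\tag{1.3a}$$

and the output $\tilde w^k$ is then relaxed with a step size $\alpha_k>0$:

$$w^{k+1}=w^k-\alpha_k(w^k-\tilde w^k).\tag{1.3b}$$

We call (1.3) with $\tau=0$ and $\gamma=1$ the *basic scheme*. The proximal weight $\tau\ge0$ and the dual factor $\gamma>0$ are included to cover other common safeguards.

For equality constraints, He, Hou, and Yuan [6] showed that the basic scheme can diverge when $\alpha_k\equiv1$. Building on [4, 5], they proved convergence for a dynamic step size rule and for all constant step sizes below $\alpha^\star(m+1)$, where

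$$\alpha^\star(m):=2\Big(1-\sqrt{\tfrac{m-1}{m}}\Big).\tag{1.4}$$

This is still the range quoted in [7], where larger steps are obtained by changing the algorithm. A related scheme with a different multiplier update admits step sizes below $1/m$ [1]. Alternatively, one may keep $\alpha_k\equiv1$ and take $\tau$ large relative to $m$ and the norms of the $A_i$ [3]. The closest sharpness result known to us is that of Sun and Wang [11], who found the optimal bound $2-\sqrt2$ for a three-block hybrid of Jacobian and Gauss–Seidel decomposition.

These results suggest that enough damping will always compensate for decomposing the ALM. We ask how much damping is needed, and whether the principle holds for the whole model (1.1).

Our first contribution answers the first question. For equality constraints, the exact threshold for a constant step size is $\alpha^\star(m)$. If inequalities are converted to equations by a slack variable treated as an additional block, the exact threshold is $\alpha^\star(m+1)$, the constant of [6]. Both statements concern problems with a saddle point and full column rank blocks.

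Our second and main contribution is a negative answer to the second question. When inequalities are handled by (1.2), the threshold is zero for every $m\ge2$. More strongly, once $m$, $\beta$, $\tau$, $\gamma$, and an upper bound on the step sizes are fixed, one problem and one starting point defeat all step size sequences, whether constant, diminishing, or adaptive (Theorem 5.3). For the basic scheme with $m=3$ and $\sup_k\alpha_k<\alpha^\star(3)$, a single inequality suffices and the failure occurs on an open set (Theorem 5.1). In these examples every iterate $x^k$ and every output $\tilde x^k$ satisfies the inequalities strictly. Only the intermediate points $(x_1^k,\dots,\tilde x_i^k,\dots,x_m^k)$ violate them. No claim about inequality constraints is made in [6], so our examples limit the extension of its results without contradicting them.

Our third contribution concerns the alternating direction method of multipliers (ADMM). He, Xu, and Yuan [8] raised the question of extending the two-block ADMM to inequalities without adding a block, and designed convergent prediction-correction methods with modified subproblems. Convergent methods that linearize the penalty in (1.2) are also available [13, 14]. We show that the direct extension, which minimizes (1.2) exactly in each of the two blocks in turn, can diverge for every $\beta$ (Theorem 5.5).

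The counterexamples in [2, 6] are linear iterations with an eigenvalue outside the unit disc. The recent example in [12] concerns three-block ADMM whose third matrix is the identity, the structure produced by a slack variable. Our mechanism is different: the blocks disagree about whether an inequality is active, and this feeds a weakly damped primal-dual oscillation. We analyze it by the classical method of averaging [10], and prove the required estimate in full.

Section 2 collects notation, and section 3 determines the exact step size ranges. Section 4 proves a divergence criterion, which section 5 applies to three examples. Section 6 concludes. The appendix gives an independent example with explicit rational data.

## 2. Preliminaries.

### 2.1. Some notation.

Let $\mathcal W^*$ be the set of saddle points of the Lagrangian $\theta(x)-\lambda^T(Ax-b)+\mu^T(Cx-d)$ over $x_i\in\mathcal X_i$ and $\mu\ge0$. When nonempty, it is the product of the primal and dual solution sets.

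We call (1.1) *regular* if $\mathcal W^*\ne\emptyset$ and each stacked matrix $\binom{A_i}{C_i}$ has full column rank. All our examples are regular, and all their subproblems are strongly convex. Unless a set $\mathcal X_i$ is specified, it is the whole space.

Dividing $\theta$, $\lambda$, and $\mu$ by $\beta$ reduces (1.3) to the case $\beta=1$. We make this reduction in all proofs.

Put $\Upsilon_k=\sum_{j<k}\alpha_j$. We say that $\{w^k\}$ *escapes* if there are $c_1,c_2>0$ such that

$$\operatorname{dist}(w^k,\mathcal W^*)\ge c_1\exp(c_2\Upsilon_k)\quad\forall\,k\ge0,\tag{2.1}$$

and if, in addition, $\|x^k\|\to\infty$ whenever $\Upsilon_k\to\infty$. Note that (2.1) excludes convergence to a saddle point even for summable step sizes.

### 2.2. A matrix.

Apply the basic scheme to the scalar equation $x_1+\dots+x_m=0$ with zero objective. With $s=\sum_ix_i$ we have $\tilde x_i=x_i+\lambda-s$, and hence

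$$\begin{pmatrix}s^{k+1}\\ \lambda^{k+1}\end{pmatrix}=(I-\alpha_kB_m)\begin{pmatrix}s^k\\ \lambda^k\end{pmatrix},\qquad B_m=\begin{pmatrix}m&-m\\1-m&m\end{pmatrix}.\tag{2.2}$$

The eigenvalues of $B_m$ are $m\pm\sqrt{m(m-1)}$. The larger one equals $2/\alpha^\star(m)$.

## 3. Exact step size ranges.

In this section we consider the basic scheme with $\alpha_k\equiv\alpha$, first without inequality constraints. We follow the contraction approach of [6], with a different norm.

Fix $w^*\in\mathcal W^*$, let $\rho=1-1/m$, and set

$$y_i=A_i(x_i-x_i^*),\qquad s=\sum_iy_i,\qquad u=(y_i-s/m)_{i=1}^m,\qquad\nu=\lambda-\lambda^*.$$

For a regular problem, the formula

$$\|w-w^*\|_N^2=\|u\|^2+\rho\|s\|^2+\|\nu\|^2\tag{3.1}$$

defines a norm. The norm used in [6] has the weight $1+1/m$ in place of $\rho$. Below, we omit the index $k$ and mark the quantities at $\tilde w^k$ by a tilde.

**LEMMA 3.1.** *For $0<\alpha<2$ we have $\|w^{k+1}-w^*\|_N^2\le\|w^k-w^*\|_N^2-\alpha D_k$, where*

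$$D_k=(2-\alpha)\|u-\tilde u\|^2+\frac{\rho}{2-\alpha}\|(2-\alpha)s+\alpha\tilde s\|^2+\frac{(2-\alpha)^2-4\rho}{2-\alpha}\|\tilde s\|^2.$$

*Proof.* The vectors $A_i^T(\lambda-s+y_i-\tilde y_i)$ and $A_i^T\lambda^*$ are subgradients of $\theta_i$ plus the indicator function of $\mathcal X_i$, at $\tilde x_i$ and $x_i^*$, respectively. Monotonicity gives $\sum_i\tilde y_i^T(\nu-s+y_i-\tilde y_i)\ge0$, that is,

$$\tilde u^T(u-\tilde u)+\tilde s^T\nu\ge\rho\,s^T\tilde s+(1-\rho)\|\tilde s\|^2.\tag{3.2}$$

The new values of $u$, $s$, and $\nu$ are $u-\alpha(u-\tilde u)$, $s-\alpha(s-\tilde s)$, and $\nu-\alpha\tilde s$. The decrease of (3.1), divided by $\alpha$, is therefore

$$2\tilde u^T(u-\tilde u)+(2-\alpha)\|u-\tilde u\|^2+2\tilde s^T\nu-\alpha\|\tilde s\|^2+\rho\big[(2-\alpha)\|s\|^2-2(1-\alpha)s^T\tilde s-\alpha\|\tilde s\|^2\big].$$

By (3.2), this is at least

$$(2-\alpha)\|u-\tilde u\|^2+\rho(2-\alpha)\|s\|^2+2\rho\alpha\,s^T\tilde s+\big(2-\alpha-\rho(2+\alpha)\big)\|\tilde s\|^2,$$

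which equals $D_k$. ∎

**THEOREM 3.2.** *Let $m\ge2$. The basic scheme with constant step size $\alpha>0$ converges to a saddle point, for every regular equality constrained problem and every starting point, if and only if $\alpha<\alpha^\star(m)$.*

*Proof.* If $\alpha<\alpha^\star(m)$, then $(2-\alpha)^2>4\rho$, so $D_k$ is a positive definite quadratic form in $(u-\tilde u,s,\tilde s)$. It therefore dominates a positive multiple of

$$\|w^k-\tilde w^k\|_N^2=\|u-\tilde u\|^2+\rho\|s-\tilde s\|^2+\|\tilde s\|^2.$$

By Lemma 3.1, $\{w^k\}$ is bounded and $w^k-\tilde w^k\to0$. The map $w^k\mapsto\tilde w^k$ is continuous, because the subproblems are strongly convex and depend on $w^k$ only through linear terms. Its fixed points are the saddle points. Thus every cluster point belongs to $\mathcal W^*$, and Lemma 3.1 applied to one such point gives convergence.

If $\alpha\ge\alpha^\star(m)$, the matrix $I-\alpha B_m$ in (2.2) has an eigenvalue at most $-1$. Starting from a corresponding eigenvector, the iteration does not converge. ∎

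We may also rewrite the inequalities of (1.1) as $Cx+x_{m+1}=d$ with $x_{m+1}\ge0$, and apply the basic scheme to the resulting $m+1$ blocks.

**COROLLARY 3.3.** *This slack variable scheme with constant step size $\alpha>0$ converges to a saddle point, for every regular problem (1.1) and every starting point, if and only if $\alpha<2(1-\sqrt{m/(m+1)})$.*

*Proof.* Sufficiency follows from Theorem 3.2. For $\alpha\ge2$, the example of section 2.2 with the vacuous inequality $0\le1$ shows failure.

Let $\alpha^\star(m+1)\le\alpha<2$ and $t=2/\alpha>1$. Consider scalar blocks with $\theta_i(x_i)=\frac q2x_i^2$, $q\ge0$, and the constraint $\sum_{i\le m}x_i\le1$. A saddle point $w^*$ has $x_i^*=0$ for $i\le m$, $x_{m+1}^*=1$, and multiplier zero. Near it, with $s=\sum_{i\le m+1}y_i$, the scheme gives

$$(1+q)\tilde y_i=y_i+\lambda-s\quad(i\le m),\qquad\tilde y_{m+1}=y_{m+1}+\lambda-s,\qquad\tilde\lambda=\lambda-\tilde s.$$

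We seek a point with $\tilde w-w^*=(1-t)(w-w^*)$. These equations hold if

$$\lambda=\frac{1-t}{t}s,\qquad y_i=\frac{(2t-1)s}{t\,(t+q(t-1))}\quad(i\le m),\qquad y_{m+1}=\frac{(2t-1)s}{t^2}.$$

For $s\ne0$, this is consistent with the definition of $s$ exactly when

$$\frac{2t-1}{t}\Big(\frac1t+\frac{m}{t+q(t-1)}\Big)=1.\tag{3.3}$$

At $q=0$ the left-hand side is at least $1$, because $1<t\le m+1+\sqrt{m(m+1)}$. As $q\to\infty$, it tends to $(2t-1)/t^2<1$. Hence (3.3) has a solution $q\ge0$. For small $s\neq0$ we obtain the cycle $w^k-w^*=(-1)^k(w^0-w^*)$. ∎

## 4. A criterion for divergence.

We first describe the idea informally. A weakly weighted equation makes its residual and its multiplier oscillate with a small frequency $\omega$. We represent the pair by a complex number $\zeta$. The oscillation loses a fraction $O(\omega)$ of its amplitude in each revolution.

Now add an inequality of weight $\delta\gg\omega$, whose mean slack is $z$. We arrange that its penalty is felt in a subproblem only when $\operatorname{Re}\zeta>z$, and that the resulting force increases both $|\zeta|$ and $z$. If the ratio $|\zeta|/z$ stays in a suitable interval, the process repeats forever on a growing scale.

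To make this precise, let $\delta>0$ and put $\omega=\delta^2$ from now on. Consider sequences $\zeta_k\in\mathbb C$, $z_k\in\Re$, and $f_k\ge0$, where $f_k$ will measure the remaining, rapidly damped variables. Write $\mathrm i=\sqrt{-1}$ and

$$F_k=[\operatorname{Re}\zeta_k-z_k]_+,\qquad E_k=\delta z_k+f_k,\qquad J=[1.05,\,1.23].$$

We call the index $k$ *admissible* if

$$z_k\ge z_0/2>0,\qquad|\zeta_k|\le\tfrac54z_k,\qquad f_k\le\sqrt\delta\,z_k.\tag{4.1}$$

**LEMMA 4.1.** *Let $a\in\mathbb C$ with $a_0=\operatorname{Re}a>0$, and let $K,\bar\alpha,\kappa>0$ with $\kappa\bar\alpha\le1$. There are $\delta_0,c_0>0$ such that the following holds for $0<\delta\le\delta_0$ and all $\alpha_k\in(0,\bar\alpha]$. Suppose that, whenever $0,\dots,k$ are admissible,*

$$|\zeta_{k+1}-\zeta_k-\alpha_k\omega(\mathrm i\zeta_k+\delta aF_k)|\le K\alpha_k\omega\delta E_k,\tag{4.2a}$$

$$|z_{k+1}-z_k-\tfrac56\alpha_k\omega\delta a_0F_k|\le K\alpha_k\omega\delta E_k,\tag{4.2b}$$

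$$f_{k+1}\le(1-\kappa\alpha_k)f_k+K\alpha_k\delta z_k.\tag{4.2c}$$

*Suppose also that*

$$z_0>0,\qquad|\zeta_0|/z_0\in J,\qquad f_0\le\delta z_0.\tag{4.3}$$

*Then every index is admissible, and $|\zeta_k|\ge z_k\ge\frac12z_0\exp(c_0\delta\omega\Upsilon_k)$ for all $k$.*

*Proof.* The constants in $O(\cdot)$, and the meaning of "small $\delta$," depend only on $a,K,\bar\alpha,\kappa$.

(1) *The damped variables.* Let $L=\max\{1,2K/\kappa\}$. Suppose that $0,\dots,k$ are admissible and $f_k\le L\delta z_k$. Since $F_k\ge0$, (4.2b) gives, for small $\delta$,

$$z_{k+1}\ge\big(1-K(1+L)\alpha_k\omega\delta^2\big)z_k\ge(1-\kappa\alpha_k/2)z_k.$$

By (4.2c), $f_{k+1}\le(1-\kappa\alpha_k/2)L\delta z_k\le L\delta z_{k+1}$. Hence $f_k\le L\delta z_k$ as long as all earlier indices are admissible. For such $k$, the last condition of (4.1) holds and $E_k=O(\delta z_k)$.

(2) *Bounds during one revolution.* Let $n$ be such that $0,\dots,n$ are admissible, $z_n\ge z_0$, and $R:=|\zeta_n|/z_n\in J$. The index $n=0$ qualifies. By homogeneity, rescale the sequences so that $z_n=1$, and write $\zeta_n=Re^{\mathrm i\phi}$.

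Put $t_k=\omega\sum_{j=n}^{k-1}\alpha_j$ and $\chi_k=e^{-\mathrm it_k}\zeta_k$. Let $n'$ be the first index with $t_{n'}\ge2\pi$, or $n'=\infty$ if there is none. For small $\delta$, we have $t_k\le7$ at all indices $n\le k\le n'$.

Suppose that $0,\dots,j$ are admissible and $z_j\le2$. Since $e^{-\mathrm i\alpha_j\omega}(1+\mathrm i\alpha_j\omega)=1+O(\alpha_j\omega\delta^2)$, step (1) and (4.2) give

$$\begin{aligned}\chi_{j+1}-\chi_j&=\alpha_j\omega\big(\delta ae^{-\mathrm it_j}F_j+O(\delta^2)\big),\\ z_{j+1}-z_j&=\alpha_j\omega\big(\tfrac56\delta a_0F_j+O(\delta^2)\big).\end{aligned}\tag{4.4}$$

If this holds for $n\le j<k\le n'$, summation yields

$$\chi_k=Re^{\mathrm i\phi}+O(\delta),\qquad z_k=1+O(\delta).\tag{4.5}$$

Because $J$ is a compact subset of $(1,5/4)$, it follows that $k$ is admissible, $z_k\le2$, and $|\zeta_k|\ge z_k$. By induction, these statements and (4.5) hold at all indices $n\le k\le n'$.

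(3) *The effect of one revolution.* Suppose that $n'<\infty$, and define

$$I_0(R)=\int_0^{2\pi}[R\cos t-1]_+\,dt,\qquad I_1(R)=\int_0^{2\pi}\cos t\,[R\cos t-1]_+\,dt.$$

By (4.5), $F_j=[R\cos(t_j+\phi)-1]_++O(\delta)$. Substituting this into (4.4) gives Riemann sums of Lipschitz functions with mesh $O(\delta^2)$, over an interval of length $2\pi+O(\delta^2)$. The integral of $\sin t\,[R\cos t-1]_+$ over a period is zero. Therefore

$$\chi_{n'}=e^{\mathrm i\phi}\big(R+\delta aI_1(R)\big)+O(\delta^2),\qquad z_{n'}=1+\tfrac56\delta a_0I_0(R)+O(\delta^2),\tag{4.6}$$

and so

$$\frac{|\zeta_{n'}|}{z_{n'}}=R+\delta a_0\Gamma(R)+O(\delta^2),\qquad\Gamma(R)=I_1(R)-\tfrac56R\,I_0(R).\tag{4.7}$$

Where the integrands are nonzero, we have $1/R<\cos t\le1$. Thus $I_0/R\le I_1\le I_0$, with $I_0>0$ on $J$. Since $1.05^2<6/5<1.23$, we obtain

$$\Gamma(1.05)>0>\Gamma(1.23).$$

For small $\delta$, continuity of $\Gamma$ shows that (4.7) moves $R$ inward in fixed neighborhoods of both endpoints of $J$. Everywhere on $J$ it moves $R$ by only $O(\delta)$. Hence $|\zeta_{n'}|/z_{n'}\in J$. Moreover, $I_0(R)\ge I_0(1.05)>0$, so (4.6) gives $z_{n'}\ge e^{7c_0\delta}z_n$ for some $c_0>0$.

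(4) *Iteration.* The index $n'$ satisfies the assumptions made on $n$, so the argument can be repeated. At least $\omega\Upsilon_k/7-1$ revolutions are complete at index $k$. Together with (4.5), this gives

$$z_k\ge(1-O(\delta))\,z_0\exp(c_0\delta\omega\Upsilon_k),$$

and the lemma follows. ∎

In each application below, $\zeta$ is a linear function of $w$ that vanishes on $\mathcal W^*$, and $z$ is an affine function of $x$. The conclusion of Lemma 4.1 then implies that $\{w^k\}$ escapes.

## 5. Divergence with inequality constraints.

In the proofs of this section, we assume that $0,\dots,k$ are admissible and verify (4.2). We omit the index $k$ and use a superscript $+$ for $k+1$. The constants in $O(\cdot)$ do not depend on $\delta$, on $k$, or on the starting point. Note that $E=O(\sqrt\delta\,z)$ by (4.1).

### 5.1. Three scalar blocks and one inequality.

The vectors

$$e=(1,1,1)^T,\qquad h=\frac{(3,-1,-2)^T}{\sqrt{14}},\qquad g=\frac54\cdot\frac{(-1,5,-4)^T}{\sqrt{14}}$$

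are mutually orthogonal, and $\|h\|=1$. Let $c=e-\omega(h/2+g)$. For scalars $\sigma,d\ge0$, consider

$$\min\Big\{\frac\sigma2\|x\|^2\ \Big|\ e^Tx=0,\ \ \omega h^Tx=0,\ \ \sqrt\delta\,(c^Tx-d)\le0,\ \ x\in\Re^3\Big\},\tag{5.1}$$

with each coordinate as one block.

**THEOREM 5.1.** *Let $0<\bar\alpha<\alpha^\star(3)$, and let $\delta>0$ be sufficiently small, depending only on $\bar\alpha$. For all $\beta>0$, $d\ge0$, and $0\le\sigma\le\beta\omega^2$, there is a nonempty open set of starting points from which the basic scheme for (5.1) escapes under every sequence $\alpha_k\in(0,\bar\alpha]$. All the points $x^k$ and $\tilde x^k$ satisfy the inequality strictly. If $d=0$, the open set contains points arbitrarily close to the saddle point $w^*=0$.*

*Proof.* After the reduction to $\beta=1$, we have $\sigma\le\omega^2$. Define

$$s=e^Tx,\qquad\xi=\omega h^Tx,\qquad z=\omega g^Tx+d,\qquad\eta=\omega\lambda_2,$$

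so that $c^Tx-d=s-\xi/2-z$. Let $\|\cdot\|_*$ be the maximum norm in a fixed eigenbasis of $B_3$, and set

$$\zeta=(h_1+\mathrm i/2)(\eta+\mathrm i\xi),\qquad f=\|(s,\lambda_1)\|_*+|\mu|/\sqrt\delta.$$

Then $\operatorname{Re}\zeta=h_1\eta-\xi/2$ and $|\zeta|^2=\frac{25}{28}(\xi^2+\eta^2)$.

The point $x=0$ is optimal, the objective has zero gradient there, and $e,h,c$ are linearly independent. Hence all optimal multipliers vanish. Since $\xi=0$ at feasible points, $\zeta=0$ on $\mathcal W^*$.

We start in the set

$$\{w\mid z>d,\ \ 1.05z<|\zeta|<1.23z,\ \ f<\delta z\}.$$

It is open and nonempty, because $(s,\xi,z,\lambda_1,\eta,\mu)$ are affine coordinates. It is invariant under positive scaling when $d=0$.

Let $\Delta=\tilde x-x$. The optimality condition of the $i$th subproblem is

$$(1+\sigma+\omega^2h_i^2)\Delta_i=\lambda_1-s+h_i(\eta-\omega\xi)-\sigma x_i-\delta c_i\Phi_i,\tag{5.2}$$

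where $c_i$ is the $i$th entry of $c$ and

$$\Phi_i=\big[\mu/\sqrt\delta+s-\xi/2-z+c_i\Delta_i\big]_+.$$

Admissibility gives $d\le2z$ and $\|x\|=O(z/\omega)$, so $\sigma x=O(\omega z)$. From (5.2), $|\Delta_i|\le O(z)+O(\delta)|\Delta_i|$. Thus $\Delta$ and $\Phi$ are $O(z)$, and

$$\Delta=(\lambda_1-s)e+\eta h-\delta\Phi+O(\omega z).\tag{5.3}$$

The expression inside the brackets of $\Phi_i$ is therefore $h_i\eta-\xi/2-z+O(E)$. For $i=2,3$ we have $h_i^2+\frac14\le\frac{15}{28}$, so

$$|h_i\eta-\xi/2|\le\sqrt{3/5}\,|\zeta|<0.97z.$$

For small $\delta$, it follows that

$$\Phi_1=F+O(E),\qquad\Phi_2=\Phi_3=0.\tag{5.4}$$

Next, (5.3) gives $c^T\Delta=O(E)$. Both $c^Tx-d$ and $c^T\tilde x-d$ thus equal $-\xi/2-z+O(E)$. Since $|\xi|/2<0.67z$, both are less than $-0.3z$ for small $\delta$. As $|\mu|/\sqrt\delta\le f$, we obtain $\tilde\mu=0$.

Substituting (5.3) and (5.4) into (1.3b), and using orthogonality, we find

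$$\begin{aligned}\xi^+&=\xi+\alpha\omega\big(\eta-\delta h_1F+O(\delta E)\big),\\ \eta^+&=\eta-\alpha\omega\big(\xi+O(\omega z)\big),\\ z^+&=z+\alpha\omega\big(-\delta g_1F+O(\delta E)\big).\end{aligned}$$

These are (4.2a) and (4.2b) with $a=h_1/2-\mathrm ih_1^2$, because $-g_1=\frac56\cdot\frac{h_1}2$ and $\omega z\le\delta E$. Finally,

$$\binom{s^+}{\lambda_1^+}=(I-\alpha B_3)\binom{s}{\lambda_1}+O(\alpha\delta z),\qquad\mu^+=(1-\alpha)\mu.$$

Let $\kappa=\min\{3-\sqrt6,\ 2/\bar\alpha-3-\sqrt6\}$, which is positive since $\bar\alpha<\alpha^\star(3)$. For $0<\alpha\le\bar\alpha$, the numbers $|1-\alpha(3\pm\sqrt6)|$ and $|1-\alpha|$ are at most $1-\kappa\alpha$. This proves (4.2c), and Lemma 4.1 applies. ∎

*Remark* 5.2. Theorem 5.1 has the following consequences.

1. The choice $\bar\alpha=2-\sqrt3$ covers the whole constant step size range of [6] for $m=3$. With $\sigma=0$, one feasibility problem serves for all $\beta$. With $\sigma=1$, one strongly convex problem with linearly independent constraints serves for all $\beta\ge\omega^{-2}$.
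2. Averaging does not restore convergence. The value of $z$ at $\tilde x^k$ is $(1+O(\omega))z_k$. Hence the ergodic averages $\Upsilon_k^{-1}\sum_{j<k}\alpha_j\tilde x^j$ also tend to infinity in norm when $\Upsilon_k\to\infty$.
3. The example extends to every closed convex cone $\mathcal K$ that is not a subspace. Choose $v$ with $-v\in\mathcal K$ and $\operatorname{dist}(v,\mathcal K)=1$, so that $\operatorname{dist}(tv,\mathcal K)=[t]_+$. Replace the inequality by $\sqrt\delta(c^Tx-d)v\in\mathcal K$. The conic ALM uses the squared distance to $\mathcal K$ as its penalty and projects the multiplier onto the polar cone. Started with $\mu^0=0$, its relaxed Jacobian decomposition generates the same $(x^k,\lambda^k)$.

### 5.2. Two blocks and arbitrary bounded step sizes.

The restriction $\bar\alpha<\alpha^\star(3)$ was needed only to control $(s,\lambda_1)$. In the next example, symmetry keeps the corresponding variables equal to zero.

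**THEOREM 5.3.** *Let $m\ge2$, $\beta>0$, $\tau\ge0$, $\gamma>0$, and $\bar\alpha>0$ be given. There are a regular convex quadratic program (1.1) with two inequalities and a starting point such that (1.3) escapes under every sequence $\alpha_k\in(0,\bar\alpha]$. The singular values of every $\binom{A_i}{C_i}$ lie in $[1,2]$. For all $k$, we have $\mu^k=0$, and $x^k$ and $\tilde x^k$ satisfy the inequalities strictly.*

*Proof.* It suffices to treat $m=2$. Further scalar blocks can be added, each with its own equation $x_i=0$ and started at zero with zero multiplier.

Put $M=1+\tau$, $q=1/\bar\alpha$, and $\varepsilon=\omega\sqrt{M/(2\gamma)}$, and define

$$h=(1,0,q)^T,\qquad n=(1,-\tfrac56,0)^T,\qquad g=(-\omega,-\omega,1)^T.$$

For blocks $x_i=(p_i,r_i,v_i)\in\Re^3$, consider

$$\begin{aligned}\min\quad&\tfrac12\beta Mq\,(v_1^2+v_2^2)\\ \text{s.t.}\quad&x_1-x_2=0,\qquad\varepsilon h^T(x_1+x_2)=0,\\ &\sqrt{M\delta}\,\big(\tfrac12g^T(x_1+x_2)\pm n^T(x_1-x_2)\big)\le0.\end{aligned}\tag{5.5}$$

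Each stacked block consists of $\pm I$ and three rows of size $O(\sqrt\delta)$. This gives the assertion on singular values for small $\delta$.

Reduce to $\beta=1$, and let $\lambda$ denote the multiplier of the scalar equation. The point $x=0$ with zero multipliers is a saddle point, and every solution has $p_i=v_i=0$. Adding the stationarity conditions of the two blocks gives $2\varepsilon\lambda h=\sqrt{M\delta}\,(\mu_++\mu_-)g$. Since $h$ and $g$ are linearly independent, $\lambda=0$ on $\mathcal W^*$.

Call an iterate *symmetric* if $x_1=x_2$, the multiplier of $x_1-x_2=0$ is zero, and $\mu=0$. Write $X=(p,r,v)=x_1$ and

$$\xi=\omega p,\quad z=\omega r,\quad\eta=\varepsilon\lambda/M,\quad\zeta=(2+\mathrm i)(\eta+\mathrm i\xi),\quad f=|v-\eta|.$$

Then $\operatorname{Re}\zeta=2\eta-\xi$, and $\zeta=0$ on $\mathcal W^*$. We start at the symmetric point with $\xi=0$, $\eta=v=1$, and $z=2$, which satisfies (4.3).

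At a symmetric iterate, the two subproblems coincide when written in terms of $\Delta=\tilde x_i-X$. Their optimality condition, divided by $M$, is

$$\Delta+q(v+\Delta_3)(0,0,1)^T=\eta h-\frac{\omega^2}{2\gamma}hh^T(2X+\Delta)-\delta\sum_\pm\big(\tfrac12g\pm n\big)\Phi_\pm,$$

where $\Phi_\pm=[v-\xi-z+(\frac12g\pm n)^T\Delta]_+$. We have $h^TX=\xi/\omega+qv$. As in the preceding proof, $\Delta$ and $\Phi_\pm$ are $O(z)$. With $\kappa=q/(1+q)$, we get

$$\begin{aligned}\Delta_1&=\eta-\delta(\Phi_+-\Phi_-)+O(\omega z),\\ \Delta_2&=\tfrac56\delta(\Phi_+-\Phi_-)+O(\omega z),\\ \Delta_3&=\kappa(\eta-v)+O(\delta z).\end{aligned}\tag{5.6}$$

The expression inside the brackets of $\Phi_\pm$ is thus $(1\pm1)\eta-\xi-z+O(E)$. Since $|\xi|\le|\zeta|/\sqrt5<0.6z$, we have $\Phi_-=0$ and $\Phi_+=F+O(E)$ for small $\delta$.

Both $g^TX$ and $g^T(X+\Delta)$ equal $\eta-\xi-z+O(E)$. They are negative, because $|\eta-\xi|\le\sqrt{2/5}\,|\zeta|<0.8z$. Hence $x$ and $\tilde x$ satisfy the inequalities strictly, $\tilde\mu=0$, and the next iterate is symmetric.

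By (5.6) and the identity $2\gamma\varepsilon^2/M=\omega^2$,

$$\begin{aligned}\xi^+&=\xi+\alpha\omega\big(\eta-\delta F+O(\delta E)\big),\\ \eta^+&=\eta-\alpha\omega^2h^T(X+\Delta)=\eta-\alpha\omega\big(\xi+O(\omega z)\big),\\ z^+&=z+\alpha\omega\big(\tfrac56\delta F+O(\delta E)\big),\\ v^+-\eta^+&=(1-\kappa\alpha)(v-\eta)+O(\alpha\delta z).\end{aligned}$$

Since $\kappa\bar\alpha<1$, these relations give (4.2) with $a=1-2\mathrm i$. Lemma 4.1 completes the proof. ∎

*Remark* 5.4. The step sizes in Theorem 5.3 may be chosen with full knowledge of the problem. The dynamic rule of [6, (3.2)], applied with the stacked matrices, produces values in $(0,4)$, so it is covered by $\bar\alpha=4$. The choice $\alpha_k\equiv1$ gives the analogue for (1.2) of the proximal Jacobian method of [3]. Thus no proximal weight depending only on $m$, $\beta$, $\gamma$, and an upper bound on the matrix norms guarantees convergence of that analogue.

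### 5.3. The two-block ADMM.

For $m=2$, the direct extension of the ADMM to (1.1) is

$$\begin{cases}x_1^{k+1}=\arg\min_{x_1\in\mathcal X_1}L_\beta(x_1,x_2^k,\lambda^k,\mu^k),\\ x_2^{k+1}=\arg\min_{x_2\in\mathcal X_2}L_\beta(x_1^{k+1},x_2,\lambda^k,\mu^k),\\ \lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}-b),\qquad\mu^{k+1}=[\mu^k+\beta(Cx^{k+1}-d)]_+.\end{cases}\tag{5.7}$$

For this scheme we read (2.1) with $\Upsilon_k=k$.

**THEOREM 5.5.** *There is a homogeneous system of three equations and one inequality in $x_1,x_2\in\Re^2$, with zero objective, such that for every $\beta>0$ the scheme (5.7) escapes from suitable starting points arbitrarily close to the saddle point $0$.*

*Proof.* Let $h=(1,0)^T$, $n=(1,-\frac56)^T$, and $e=(1,1)^T$. Consider

$$x_1-x_2=0,\qquad\omega h^Tx_2=0,\qquad\sqrt\delta\,\big(n^T(x_1-x_2)-\omega e^Tx_2\big)\le0.$$

The four rows are linearly independent, so all optimal multipliers vanish. Reduce to $\beta=1$, and let $\nu\in\Re^2$ and $\lambda\in\Re$ be the multipliers of the equations. Set

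$$(\xi,z)^T=\omega x_2,\qquad\eta=\omega\lambda,\qquad\zeta=(1+\mathrm i)(\eta+\mathrm i\xi),\qquad f=\|\nu-\eta h\|.$$

Then $\operatorname{Re}\zeta=\eta-\xi$, and $\zeta=0$ on $\mathcal W^*$. Start with $\mu=0$ at any point satisfying (4.3). These conditions are invariant under positive scaling.

When $\mu=0$, the first subproblem gives

$$x_1^+-x_2=\nu-\delta\Phi n,\qquad\Phi=[n^T(x_1^+-x_2)-\xi-z]_+=F+O(E).$$

Solve the second subproblem provisionally without the inequality penalty. Its optimality condition is $x_1^+-x_2^+=\nu-\eta h+\omega\xi^+h$, which yields

$$x_2^+-x_2=\eta h-\delta\Phi n+O(\omega z),\qquad x_1^+-x_2^+=O(E).$$

At this point, the inequality expression divided by $\sqrt\delta$ equals $-\xi-z+O(E)$. It is negative for small $\delta$, since $|\xi|\le|\zeta|/\sqrt2<0.9z$. The omitted nonnegative penalty therefore vanishes. Hence the provisional point is the true minimizer, and $\mu^+=0$.

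The other multipliers satisfy $\eta^+=\eta-\omega\xi^+$ and $\nu^+=(\eta-\omega\xi^+)h$, so $f^+=0$. We also have

$$\xi^+=\xi+\omega\big(\eta-\delta F+O(\delta E)\big),\qquad z^+=z+\omega\big(\tfrac56\delta F+O(\delta E)\big).$$

Thus (4.2) holds with $a=1-\mathrm i$ and $\alpha_k=\bar\alpha=\kappa=1$, and Lemma 4.1 applies. ∎

## 6. Conclusions.

We have determined, for every $m\ge2$, which constant step sizes make the basic scheme converge on all regular problems and from all starting points.

| Constraints | Exact range of $\alpha$ |
|---|---|
| equations | $\big(0,\ 2(1-\sqrt{(m-1)/m})\big)$ |
| equations and inequalities, with a slack block | $\big(0,\ 2(1-\sqrt{m/(m+1)})\big)$ |
| equations and inequalities, through (1.2) | empty |

In the last case, bounded variable step sizes, a fixed proximal weight, and a fixed dual factor do not restore a guarantee. Eliminating the slack variable leaves the exact ALM unchanged, but it can destroy convergence once the subproblem is decomposed. Our smallest example has three coupling constraints, and we have not settled what happens with only one or two.

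## Appendix A. An example with explicit data.

The examples of section 5 involve a small parameter whose size we have not estimated. The following feasibility problem has none, and its analysis does not use Lemma 4.1. Take $22$ scalar blocks with $\theta_i=0$ and $\mathcal X_i=[-1,1]$, subject to

$$\frac1{22}\sum_{j=1}^{22}x_j=0,\qquad-1\le\sum_{j=1}^{22}x_j-21x_i\le1,\quad i=1,\dots,22.\tag{A.1}$$

**PROPOSITION A.1.** *Let $\beta>0$ and $\alpha_k\in(0,1]$ with $\sum_k\alpha_k=\infty$. Start the basic scheme for (A.1) at $x^0=(-1,\dots,-1)$ with zero multipliers. Then the residual of the equation is at most $-0.95$ infinitely often, and at least $0.95$ infinitely often.*

*Proof.* Reduce to $\beta=1$. Suppose that all coordinates equal $\xi\in[-1,1]$ and $\mu=0$. The residual of the equation and every middle expression in (A.1) then equal $\xi$.

If block $i$ moves by $\Delta$, the $i$th middle expression becomes $\xi-20\Delta$, and the others become $\xi+\Delta\in[-1,1]$. Every block therefore minimizes the same function

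$$-\frac{\lambda\Delta}{22}+\frac12\Big(\xi+\frac\Delta{22}\Big)^2+\frac12\big[|\xi-20\Delta|-1\big]_+^2\qquad\text{subject to }|\xi+\Delta|\le1.$$

Hence the coordinates remain equal and in $[-1,1]$, and $\mu$ remains zero. With $u=\lambda-\xi$ and $\nu=\lambda+\xi$, the iteration is

$$\xi^+=\xi+\alpha\Delta,\qquad u^+=u-\alpha(\xi+2\Delta),\qquad\nu^+=\nu-\alpha\xi.$$

For $u\ge0$, the minimizer is

$$\Delta=\min\Big\{1-\xi,\ \ 22u,\ \ \frac{u+440(1+\xi)}{8800+1/22}\Big\}.\tag{A.2}$$

The iteration commutes with $(\xi,\lambda)\mapsto(-\xi,-\lambda)$. It thus suffices to show that an iterate with $\xi\le-0.95$ is eventually followed by one with $\xi\ge0.95$.

(1) While $u<0$, we have $\Delta\le0$, and $u$ increases by at least $0.95\alpha$ per step. We therefore reach an iterate with $\xi\le-0.95$ and $u\ge0$.

(2) Let $T$ be the sum of the step sizes used since that iterate. While $0\le u<15$, (A.2) gives $\Delta\le(\xi+1.04)/20$, so $\xi+1.04\le0.09e^{T/20}$. For $T\le22$, this implies $\xi\le-0.76$ and $\Delta\le0.014$, and $u$ increases by at least $0.73\alpha$ per step. Since $0.73\cdot21>15$, we reach $u\ge15$ no later than the first iterate with $T\ge21$. When $u\ge15$ first holds, we have $\xi<0$ and $\nu=u+2\xi\ge13$.

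(3) While $\xi<0$, the quantity $\nu$ does not decrease. Thus $u\ge13$ and $\Delta\ge13/8801$. We reach an iterate with $\xi\ge0$ and $\nu\ge13$.

(4) Suppose that $0\le\xi<0.95$ and $\nu+10\xi^2\ge13$. Then $u=\nu-2\xi\ge1$, so (A.2) gives $\Delta\ge1/20$. Consequently,

$$\nu^++10(\xi^+)^2\ge\nu+10\xi^2+\alpha\xi(20\Delta-1)\ge13.$$

So $\xi$ increases by at least $\alpha/20$ per step until $\xi\ge0.95$. ∎
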